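\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{proposition}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{rem}{Remark}

\title{Identifiability of nonnegative matrix factorization with side information,
without separability and from general linear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Motivated by the recovery of time series from meter readings, we study when Nonnegative Matrix Factorization (NMF) with side information is unique.
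Mei, De Castro, Goude, Aza\"is and H\'ebrail proved uniqueness for a fully observed matrix with a linear link, one separable factor and one strongly boundary close factor.
We first weaken the last condition: for a generic factor, two zeros per column can suffice.
We then show that separability can be dropped for the thresholded link of their general model.
For complete observations and more features than factors, we characterize the zero patterns that give uniqueness for almost all features and every full-rank column factor. At rank $k$, a total of $k$ zeros can suffice.
For arbitrary linear measurements, we give a rank test that guarantees generic global uniqueness.
For a large class of temporal aggregates, we determine the required number of readings to within one.
\end{abstract}

\section{Introduction}

NMF with side information, introduced by Mei et al.\ \cite{mei}, expresses the factors of a nonnegative matrix as functions of observed features.
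Its main application is electricity metering. Rows are periods, columns are consumers, the features describe weather and calendar, and each meter reading sums one column over several periods.
To interpret the fitted factors, or to use them for prediction, one wants to know that the readings determine them.

The identifiability theorem of \cite{mei} covers a special case of this question.
It assumes that all entries are observed, that the link is linear, and that the column factor is separable, so that every profile is followed by some consumer in pure form.

In this work we strengthen that theorem in its own setting, and then remove all three assumptions for generic features.
What makes the second step possible is the threshold at zero in the general model of \cite{mei}.
It was introduced there to enforce nonnegativity, but it also prevents the factors from being mixed.

The model and the related literature are described next.
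Section~\ref{sec:complete} treats complete observations (Theorems~\ref{th:linear} and~\ref{th:pattern}).
Section~\ref{sec:masks} treats arbitrary linear measurements (Theorem~\ref{th:masks}), and Section~\ref{sec:agg} treats temporal aggregates (Theorem~\ref{th:agg}).

\subsection{General model definition}

Let $X\in\R^{n_1\times d}$ be a known feature matrix with rows $x_t^T$, and let $2\le k\le\min(d,n_2)$.
We observe $\A(V)$, where $\A:\R^{n_1\times n_2}\to\R^N$ is linear and
\begin{equation}\label{eq:model}
V=FC^T,\qquad F=(XB)_+,\qquad B\in\R^{d\times k},\quad C\in\R_+^{n_2\times k}.
\end{equation}
Here $(\cdot)_+$ is the entrywise positive part, or \emph{ramp}.
The matrices $X,B,F,C$ are called $X_r,B_r,F_r,F_c$ in \cite{mei}. As in the theorem proved there, only the rows carry features.
We write $b_j,f_j,c_j$ for the columns of $B,F,C$, and $F_J$ for the columns of $F$ indexed by $J\subseteq\{1,\dots,k\}$.

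A \emph{solution} is a pair $(B',C')\in\R^{d\times k}\times\R_+^{n_2\times k}$ that gives the same measurements.
The factorization is \emph{unique} if every solution is $(BP,CP^{-T})$, where $P$ is a permutation matrix times a positive diagonal matrix.
Up to this ambiguity, the number of parameters is
\[
p=k(d+n_2-1).
\]
The \emph{linear link} is the restricted model in which $XB\ge0$ and only solutions with $XB'\ge 0$ are allowed.

\subsubsection*{The zero pattern}

The \emph{pattern} of $F$ is the matrix $S\in\{0,1\}^{n_1\times k}$ with $S_{tj}=1$ exactly when $F_{tj}>0$. In that case $j$ is \emph{active} in row $t$. We put
\[
D_t=\diag(S_{t1},\dots,S_{tk}),\qquad S_j=\supp f_j,\qquad
U_J=\bigcup_{j\in J}S_j,\qquad \Delta_J=U_J\setminus\bigcap_{j\in J}S_j .
\]
Thus $\Delta_J$ is the set of rows in which some, but not all, of $J$ is active.
Primes denote the same objects for a solution $(B',C')$.
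``Almost every'' refers to Lebesgue measure unless another measure is named.

\subsection{Prior works}

\begin{table}[ht]
\centering\small
\caption{Uniqueness results. The last four lines describe generic instances.}\label{tab}
\begin{tabular}{lllll}
\toprule
 & Link & Measurements & Row factor & Column factor\\
\midrule
\cite{laurberg,mei} & none, linear & complete & $\ge k(k-1)/2$ zeros & separable\\
\cite{huang} & none & complete & $\ge k(k-1)$ zeros & sufficiently scattered\\
\midrule
Theorem~\ref{th:linear} & none, linear & complete & $2k$ zeros can suffice & separable\\
Theorem~\ref{th:pattern} & ramp & complete & $k$ zeros can suffice & any, of rank $k$\\
Theorem~\ref{th:masks} & ramp & arbitrary & rank test & generic, positive\\
Theorem~\ref{th:agg} & ramp & $p+1$ aggregates & rich pattern & generic, positive\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} places our results among the closest earlier ones.
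Without features, uniqueness conditions go back to \cite{donoho,laurberg}.
The standard one asks both factors to be sufficiently scattered \cite{huang}. One scattered factor is enough if a volume criterion selects the solution \cite{fu}.
Gillis and Rajk\'o \cite{gillis} give conditions that identify one column at a time.
Krone and Kubjas \cite{krone} show that an infinitesimally rigid NMF has at least $k^2-k+1$ zeros.
The recent tensor criterion of \cite{wang} reduces, for matrices, to separability of both factors.
Uniqueness of NMF from partial observations is studied under cone conditions in \cite{decastro}, and recovery of tensors from several aggregated views in \cite{prema}.

Model \eqref{eq:model} is also a ReLU network with one hidden layer.
Identifiability of such networks from the function they compute is studied in \cite{stock,grillo}.
For a given finite sample, Bona-Pellissier, Malgouyres and Bachoc \cite{bona} give rank tests for \emph{local} identifiability.
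Bakshi, Jayaram and Woodruff \cite{bakshi} recover the weights from complete observations of polynomially many Gaussian rows. Like them, we look for rectified vectors in the column space of $V$.
Zhong et al.\ \cite{zhong} analyze the loss near the truth for Gaussian features and uniformly sampled entries.

Several of our methods are borrowed.
Counting dimensions to exclude alternative solutions is standard \cite{sontag,riegler}.
Deleting a row in Theorem~\ref{th:masks} follows Tanigawa's theorem that vertex-redundant rigidity implies global rigidity \cite{tanigawa}.
Comparing tangent spaces in Theorem~\ref{th:agg} follows Connelly's stress argument \cite{connelly}, which was brought to matrix completion in \cite{singer}.

We know of no earlier characterization of the patterns that make \eqref{eq:model} unique, and of no earlier global uniqueness theorem for this model under a general operator or under temporal aggregation.

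\section{Identifiability from complete observations}\label{sec:complete}

Throughout this section $\A$ is the identity.

\subsection{Identifiability of NMF and the linear link}

\begin{definition}[Separability]
$C$ is \emph{separable} if $k$ of its rows, suitably ordered, form a positive diagonal matrix.
\end{definition}

\begin{definition}[Boundary closeness]
$F$ is \emph{boundary close} if $S_i\not\subseteq S_j$ for all $i\ne j$.
It is \emph{strongly boundary close} if, in addition, its columns can be ordered so that, for each $i<k$, the submatrix with rows outside $S_i$ and columns $i+1,\dots,k$ has rank $k-i$.
\end{definition}

The result to be improved was deduced in \cite{mei} from \cite{laurberg}.

\begin{theo}[{\cite[Theorem 3]{mei}}]\label{th:old}
Let $X$ have full column rank, let $F=XB\ge0$ be strongly boundary close and of rank $k$, and let $C$ be separable. Then the factorization with linear link is unique.
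\end{theo}

If $\rank V=k$, every NMF $V=F'C'^T$ with $k$ factors has $\spn F'=\spn V\subseteq\spn X$.
So for $X$ of full column rank, uniqueness with the linear link is \emph{equivalent} to uniqueness of the plain NMF.
In particular, it fails whenever $C$ is strictly positive, since both factors of a unique NMF are boundary close \cite{laurberg}.
The condition on $F$ can nevertheless be weakened.

\begin{theo}\label{th:linear}
Theorem~\ref{th:old} remains true if $F$ is only boundary close and every $J$ with $|J|\ge2$ satisfies one of the following.
\begin{enumerate}
\item[(a)] For some $i\in J$, the rows of $F_J$ outside $S_i$ have rank $|J|-1$.
\item[(b)] The nonzero entries of $F_J$ are algebraically independent over $\mathbb Q$, and $|S_i\setminus\bigcap_{j\in K}S_j|\ge|K|$ whenever $i\in K\subseteq J$ and $|K|\ge2$.
\end{enumerate}
\end{theo}

\begin{proof}
Let $V=F'C'^T$ be an NMF. By separability, $F=F'Q$ with $Q\ge0$, and $Q$ is invertible.
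After permuting and scaling, $Q_{ii}=1$ for all $i$. We show that $Q=I$.
Put $O_i=\{j:Q_{ij}>0\}$. By nonnegativity,
\begin{equation}\label{eq:supp}
\supp f'_i\subseteq\textstyle\bigcap_{j\in O_i}S_j .
\end{equation}
Draw an arc $i\to j$ for each $j\in O_i\setminus\{i\}$, and suppose there is at least one arc.
Then some strongly connected component $J$ has no entering arc and is not an isolated vertex.
For this component, $F_J=F'_JQ_{JJ}$, so $\spn F'_J=\spn F_J$. Also $|O_i|\ge2$ for all $i\in J$.

If $J=\{i\}$, or if (a) holds with index $i$, then $f'_i$ is a multiple of $f_i$, because it lies in $\spn F_J$ and vanishes outside $S_i$.
Then \eqref{eq:supp} contradicts boundary closeness.

Otherwise (b) holds, and each $K_i=O_i\cap J$, $i\in J$, has at least two elements.
The $\sum_{i\in J}|S_i|$ nonzero entries of $F_J$ are integer polynomials in the nonzero entries of $F'_J$ and the nonzero off-diagonal entries of $Q_{JJ}$.
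By \eqref{eq:supp} and (b), the number of these is at most
\[
\sum_{i\in J}\Big(\Big|\bigcap_{j\in K_i}S_j\Big|+|K_i|-1\Big)\le\sum_{i\in J}(|S_i|-1).
\]
This contradicts algebraic independence.
\end{proof}

A strongly boundary close matrix satisfies (a), with $i$ the first element of $J$. So Theorem~\ref{th:linear} contains Theorem~\ref{th:old}.
It also covers almost every $F$ with two zeros per column, all in different rows, since $2(|K|-1)\ge|K|$.
This is $2k$ zeros instead of at least $k(k-1)/2$. Boundary closeness, which is necessary, already requires $k$.

\subsection{Identifiability with the ramp link}

From now on we work with the full model \eqref{eq:model}. Consider three conditions on the pattern.
\begin{enumerate}
\item[(P1)] The sets $S_1,\dots,S_k$ are distinct, and each has at least $d$ elements.
\item[(P2)] $|U_J|\ge d+|J|$ whenever $|J|\ge2$.
\item[(P3)] $|\Delta_J|\ge|J|$ whenever $|J|\ge3$.
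\end{enumerate}

\begin{theo}\label{th:pattern}
Fix $B$ of rank $k$ and a pattern $S$. Let $\mathcal X_S$ be the nonempty open set of those $X$ for which $XB$ has no zero entry and $(XB)_+$ has pattern $S$.
\begin{enumerate}
\item If (P1)--(P3) hold, then for almost every $X\in\mathcal X_S$ the factorization is unique for every $C\ge0$ of rank $k$.
\item If $d>k$ and one of (P1)--(P3) fails, then the factorization is not unique on a nonempty open set of pairs $(X,C)$ with $X\in\mathcal X_S$ and $C>0$.
\end{enumerate}
\end{theo}

The second part uses Rado's theorem.

\begin{lemma}[\cite{rado}]\label{le:rado}
Let $(G_t)$ be a finite family of subsets of $\R^q$. One can choose linearly independent vectors $y_t\in G_t$ if and only if $\dim\spn\bigcup_{t\in R}G_t\ge|R|$ for every set $R$ of indices.
\end{lemma}

Call $(b,\alpha)\in\R^d\times(\R^k\setminus\{0\})$ a \emph{ramp pair} if $(Xb)_+=F\alpha$. It is \emph{trivial} if it is a positive multiple of some $(b_j,e_j)$.

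\begin{proof}[Proof of Theorem~\ref{th:pattern}, part 1]
Suppose that all ramp pairs are trivial. Taking $b=0$ shows that $\rank F=k$, hence $\rank V=k$.
Any solution then has $(XB')_+=FQ$ with $Q$ invertible, and each $(b'_j,Qe_j)$ is a ramp pair. Uniqueness follows.
It remains to exclude nontrivial ramp pairs for almost every $X$.

Let $J=\supp\alpha$. If $J=\{j\}$, then $\alpha_j>0$ and $x_t^T(b-\alpha_jb_j)=0$ for $t\in S_j$.
By (P1), these $x_t$ span $\R^d$ for almost every $X$, so the pair is trivial.

Now fix $J$ with $|J|\ge2$, and fix the set $T$ on which $Xb$ is positive. There are finitely many choices. A ramp pair satisfies
\begin{equation}\label{eq:g}
x_t^Tg_t=0\ \text{ for all }t,\qquad\text{where } g_t=\mathbf 1_{t\in T}\,b-BD_t\alpha .
\end{equation}
Suppose $(b,\alpha)$ ranges over a semialgebraic cone of dimension at most $q$, at each point of which at least $q$ of the $g_t$ are nonzero.
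Each nonzero $g_t$ imposes one linear equation on its own row $x_t$.
So the triples $(b,\alpha,X)$ satisfying \eqref{eq:g} and $\|\alpha\|=1$ form a semialgebraic set of dimension at most $(q-1)+(n_1d-q)<n_1d$, whose projection to $X$ is null.
We apply this to three exhaustive cases, using that $B$ is injective.
\begin{itemize}
\item $b\ne BD_t\alpha$ for all $t\in U_J$. Then $g_t\ne0$ on $U_J$, and (P2) allows $q=d+|J|$.
\item $b=BD_u\alpha$ for some $u\in\Delta_J$. Take $j\in J$ inactive in row $u$. For $t\in S_j$, the coefficient of $b_j$ in $g_t$ is $-\alpha_j\neq0$. Since $|S_j|\ge d\ge|J|$, we may take $q=|J|$.
\item $b=B\alpha$. Then $g_t\ne0$ on $\Delta_J$, and (P3) allows $q=|J|$ when $|J|\ge3$.
When $J=\{i,j\}$, (P1) gives a row $z$ of $XB$ with, say, $z_i>0>z_j$. The equation $(\alpha_iz_i+\alpha_jz_j)_+=\alpha_iz_i$ is then impossible, as $\alpha_i\alpha_j\ne0$.\qedhere
\end{itemize}
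\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pattern}, part 2]
Change coordinates in $\R^d$ so that $Z=XB$ consists of the first $k$ columns of $X$. We always take $C$ of rank $k$.
If $|S_j|<d$, a small change of $b_j$ orthogonal to all $x_t$, $t\in S_j$, leaves $F$ unchanged, and we are done.

Otherwise it suffices to find $X^0\in\mathcal X_S$ and a vector $\alpha^0$, with at least two nonzero entries and some $\alpha^0_h>0$, such that every $X$ near $X^0$ has a ramp pair $(b,\alpha)$ with $\alpha$ near $\alpha^0$.
Indeed, replace $b_h$ by $b$, replace $c_h$ by $c_h/\alpha_h$, and replace $c_j$ by $c_j-\alpha_jc_h/\alpha_h$ for $j\ne h$.
This preserves $V$ and is not a scaled permutation. It keeps $C$ positive when $c_h$ is small.
If $S_i=S_j$ with $i\neq j$, take $\alpha=e_i+e_j$ and $b=B\alpha$. So we may assume (P1).

\medskip\noindent\emph{Case 1: (P3) fails.}
Let $J$ be a minimal set violating (P3).
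Each $t\in\Delta_J$ splits $J$ into two nonempty \emph{sides}, the active and the inactive indices.
Call two indices \emph{opposite} if every $t\in\Delta_J$ separates them. By (P1), an index has at most one opposite.

If $|J|=3$, then by (P1) the set $\Delta_J$ has two rows, and they isolate two different indices. Let $l$ be the third index, which has no opposite.
If $|J|\ge4$, minimality gives $\Delta_{J\setminus\{i\}}=\Delta_J$ for all $i\in J$, so every side has at least two elements. Let $l\in J$ be arbitrary.
Define $\alpha^0$ to be $-1$ at $l$ and at its opposite, if there is one, $+1$ on the rest of $J$, and $0$ outside $J$. Every side contains a $+1$.

For $t\in\Delta_J$, let $G_t$ consist of the vectors $e_i+e_j$ with $i,j$ on the same side and $\alpha^0_i\ne\alpha^0_j$.
We check Rado's condition for a nonempty $R\subseteq\Delta_J$. Note that $|R|\le|J|-1$.

Suppose $l$ has an opposite. Then $\spn G_t$ has dimension $|J|-2$ and determines the split.
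So only $|R|=|J|-1$ needs checking. In that case $R=\Delta_J$ contains two different splits by (P1), and the condition holds.

Suppose $l$ has no opposite. Let $K$ be the union, over $t\in R$, of the sides containing $l$. The span in question has dimension $|K|-1$.
Assume $|K|\le|R|$. Then $J'=J\setminus K$ is nonempty, and every row of $R$ separates all of $J'$ from $l$. Hence
\[
\Delta_{J'}\subseteq\Delta_J\setminus R,\qquad |\Delta_J\setminus R|\le|J'|-1 .
\]
Minimality gives $|J'|\le2$. If $|J'|=1$, its element is opposite to $l$.
If $|J'|=2$, the only row outside $R$ separates its two elements, so one of them is opposite to $l$. Both are contradictions.

Lemma~\ref{le:rado} now gives independent vectors $y_t\in G_t$. Each is orthogonal to $\alpha^0$ and supported in one side $\Sigma_t$.
Perturb $y_t$ to be positive on all of $\Sigma_t$, keeping these properties.
Choose $Z$ with signs given by $S$, such that $|z_{tj}|=y_{tj}$ for $t\in\Delta_J$ and $j\in\Sigma_t$.
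Choose the other magnitudes so that $\sum_j\alpha^0_j|z_{tj}|$ is positive when taken over the other side of any $t\in\Delta_J$, or over $J$ for any $t\notin\Delta_J$.

The system $\sum_{j\in\Sigma_t}\alpha_j|z_{tj}|=0$, $t\in\Delta_J$, has full row rank.
So for all nearby $Z$ it has a solution $\alpha$ near $\alpha^0$, supported on $J$, for which the strict inequalities persist.
Let $a_t^+$ and $a_t^-$ be the sums of $\alpha_j|z_{tj}|$ over the active and the inactive $j$. In every row, $\min(a_t^+,a_t^-)=0$. Therefore
\[
((Z\alpha)_t)_+=(a_t^+-a_t^-)_+=a_t^+=(F\alpha)_t ,
\]
and $(B\alpha,\alpha)$ is a ramp pair.

\medskip\noindent\emph{Case 2: (P3) holds, and (P2) fails at $J$.}
Write $x_t=(u_t,w_t)\in\R^{d-1}\times\R$. Since $d>k$, row $t$ of $Z$ is part of $u_t$.
\begin{itemize}
\item[(A)] If no $S_i$, $i\in J$, equals $U_J$, put $T=U_J$ and $\alpha^0=\sum_{j\in J}e_j$.
\item[(B)] If $S_i=U_J$ with $i\in J$, choose $j\in J\setminus\{i\}$. Choose $t_0\in S_j$ so that $T=U_J\setminus\{t_0\}$ is none of the $S_l$, $l\in J$. This is possible because $|S_j|>|J|$.
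Restrict to the open set on which $z_{ti}/z_{tj}$ attains its minimum $\lambda$ over $t\in S_j$ only at $t_0$, and put $\alpha^0=e_i-\lambda e_j$.
\end{itemize}
In both cases $F\alpha^0$ is positive on $T$ and zero elsewhere.

Let $r_t=(S_{tl}z_{tl})_{l\in J}$, a linear function of $u_t$.
We claim that the vectors $(u_t,r_t)$, $t\in T$, are independent for generic $(u_t)$.
Apply Lemma~\ref{le:rado} to the subspaces over which they range.
For a nonempty $R\subseteq T$, let $J_0$ be the set of $l\in J$ for which $S_{tl}$ is constant on $R$.
The sum of the subspaces over $R$ projects onto $\R^{d-1}$ and contains $(0,e_l)$ for $l\in J\setminus J_0$. So its dimension is at least
\[
d-1+|J|-|J_0|\ge|U_J|-|J_0|,
\]
and it suffices to prove $|U_J\setminus R|\ge|J_0|$.

If some $l\in J_0$ is inactive on $R$, then $S_l\subseteq U_J\setminus R$, and (P1) applies. Assume that all of $J_0$ is active on $R$.
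For $|J_0|\ge3$, use $\Delta_{J_0}\subseteq U_J\setminus R$ and (P3).
For $|J_0|\in\{1,2\}$, we have $R\ne U_J$ in both (A) and (B).
Finally, if $|J_0|=2$ and $|U_J\setminus R|=1$, the two distinct supports are $R$ and $U_J$. This forces case (B) with $R=T$, against the choice of $t_0$. The claim follows.

Fix such $(u_t)$, and consider the following system in $(\gamma,\alpha)\in\R^{d-1}\times\R^J$:
\[
u_t^T\gamma+r_t^T\alpha=w_t\quad(t\in T),\qquad r_t^T\alpha=0\quad(t\in U_J\setminus T).
\]
It has full row rank. In case (B), this is because $(-e_i,e_i)$ is orthogonal to the rows indexed by $T$ but not to the last row.
Define $X^0$ by $w_t=(F\alpha^0)_t$ on $T$ and $w_t=-1$ elsewhere. Then $(0,\alpha^0)$ solves the system, so every nearby $X$ admits a nearby solution $(\gamma,\alpha)$.
For $b=(-\gamma,1)$, the vector $Xb$ is positive and equal to $F\alpha$ on $T$. Outside $T$ it is negative, and $F\alpha$ vanishes. Thus $(b,\alpha)$ is a ramp pair.
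\end{proof}

Conditions (P2) and (P3) are of Hall type, since $\Delta_J=\bigcup_{j\in J}(S_j\triangle S_i)$ for any $i\in J$.
They can be checked in polynomial time, with one minimum cut for each pair or triple required to lie in $J$.

The bounds on $|S_j|$ and $|U_J|$ replace the assumption that $X$ has full rank. They hold, for instance, if $F$ has $d+k$ strictly positive rows.
The remaining requirements, which concern the zeros, follow from those of Theorem~\ref{th:old}.

\begin{proposition}
If $F$ is strongly boundary close, then the $S_j$ are distinct and (P3) holds.
\end{proposition}

\begin{proof}
Distinctness is immediate. Let $i$ be the first element of $J$.
At least $|J|-1$ rows of $F_J$ outside $S_i$ are nonzero, and they belong to $\Delta_J$.
Boundary closeness gives one more row of $\Delta_J$, inside $S_i$.
\end{proof}

\subsubsection*{Example of a pattern with $k$ zeros}

Take $n_1=d+k$, and let the only zeros of $F$ be $F_{11},\dots,F_{kk}$.
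Then $|S_j|=d+k-1$, and for $|J|\ge2$ we have $|U_J|=d+k$ and $\Delta_J=J$. So (P1)--(P3) hold. For $k=3$ and $d=4$,
\[
S^T=\begin{pmatrix}0&1&1&1&1&1&1\\1&0&1&1&1&1&1\\1&1&0&1&1&1&1\end{pmatrix}.
\]
With $C>0$, the two factors have $k$ zeros in total, whereas Theorem~\ref{th:old} needs at least $3k(k-1)/2$.
For $d>k\ge3$, part 2 shows that no pattern with fewer rows or fewer zeros gives uniqueness almost everywhere.

\section{Identifiability from general linear measurements}\label{sec:masks}

Let $\A$ be arbitrary. Define $\A_t:\R^{n_2}\to\R^N$ by $\A_tv=\A(e_tv^T)$, and call row $t$ \emph{measured} if $\A_t\ne0$.
For any fixed pattern $S$, consider the polynomial map
\[
\Phi_S(B,C)=\sum_t\A_t\,CD_tB^Tx_t .
\]
It equals $\A(V)$ when $S$ is the pattern of $(XB)_+$. Its differential is
\[
d\Phi_S(\dot B,\dot C)=\Phi_S(\dot B,C)+\Phi_S(B,\dot C),
\]
which vanishes at $(B\Lambda,-C\Lambda)$ for every diagonal $\Lambda$.
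Let $\Pi_t$ be the orthogonal projection onto $(\operatorname{range}\A_t)^\perp$. It retains the combinations of measurements that do not involve row $t$.

\begin{definition}[Regularity and redundancy]
Let $S$ be the pattern of $(XB)_+$. The factorization is \emph{regular} if $\rank d\Phi_S=p$ at $(B,C)$.
Row $t$ is \emph{redundant} if $\rank(\Pi_t\,d\Phi_S)=p$ at $(B,C)$.
\end{definition}

For matrix completion, $\rank\A_t$ is the number of entries observed in row $t$, and $\Pi_t$ deletes them.
For temporal aggregates, $\Pi_t$ deletes the readings that cover period $t$.

Only $k$ directions in feature space need to be generic. We take $X$ random and assume the following.
\begin{enumerate}
\item[(G)] There is a subspace $E\subseteq\R^d$ with $\dim E\ge k$ such that, for every $t$, the conditional law of $x_t$ given the other rows gives zero mass to each hyperplane $\{a^Tx=c\}$ with $a\notin E^\perp$.
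\end{enumerate}
This holds if $k$ columns of $X$ have a joint density and the others, such as an intercept or calendar variables, are fixed arbitrarily.
For $d>k$, it also holds for the polynomial features $x_t=(1,\xi_t,\dots,\xi_t^{d-1})$ of a single series $(\xi_t)$ with a joint density.

\begin{theo}\label{th:masks}
Let $\A$ be any linear operator, and let $X$ satisfy (G). Almost surely, the following hold for almost every $(B,C)$ with $C>0$.
\begin{enumerate}
\item If the factorization is unique, then it is regular. In particular, $N\ge p$.
\item If every row is redundant, and $\rank\A_t\ge k$ for every measured row, then the factorization is unique.
\end{enumerate}
\end{theo}

Part 1 is the usual local obstruction (compare \cite{bona}).
Part 2 uses only rank computations at the true parameter, yet it excludes solutions of every pattern.
We need a standard fact of measure theory, whose proof we include.

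\begin{lemma}\label{le:transfer}
Let $g,h$ be smooth maps from $q$-dimensional manifolds to the same Euclidean space, and let $\mathcal N$ be a null subset of the domain of $h$.
For almost every $u$ with $\rank dg(u)=q$, every $v$ with $h(v)=g(u)$ lies outside $\mathcal N$ and satisfies $\operatorname{range}dh(v)=\operatorname{range}dg(u)$.
\end{lemma}

\begin{proof}
Let $\mathcal H^q$ be $q$-dimensional Hausdorff measure. By the area formula, $h$ maps $\mathcal N\cup\{\rank dh<q\}$ to an $\mathcal H^q$-null set.
Cover the full-rank loci of $g$ and $h$ by countably many open sets on which the maps are embeddings.
Suppose two of the embedded pieces, one from each map, meet at a point with different tangent spaces.
Near that point, some smooth function vanishes on the second piece and has nonzero differential along the first.
So all such points form an $\mathcal H^q$-null set.
Finally, an embedding pulls $\mathcal H^q$-null sets back to null sets.
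\end{proof}

Let $\Theta$ be the $p$-dimensional manifold of real pairs $\theta=(B,C)$ with $\|b_j\|=1$ for all $j$.
We scale all parameters and solutions into $\Theta$. If a solution has $b'_j=0$, we replace $b'_j$ by a unit vector and $c'_j$ by $0$. The proofs below exclude $c'_j=0$, so this case does not arise.

\begin{proof}[Proof of Theorem~\ref{th:masks}]
For every $X$ and almost every $\theta$, the pattern and the rank of $d\Phi_S$ are constant near $\theta$.
If this rank is less than $p$, the constant rank theorem gives a curve of solutions in $\Theta$ through $\theta$. This proves part 1.

For part 2, assume $\A\neq0$ and $\rank\A_t\ge k$ for all measured $t$.
Let $\mathcal N\subset\Theta$ be the null set on which $\A_tC$ fails to be injective for some measured $t$.

\medskip\noindent\emph{Step 1: an identity for each redundant row.}
Fix $t$, two patterns $S,S'$, and all rows of $X$ except $x_t$. The maps $\Pi_t\Phi_S$ and $\Pi_t\Phi_{S'}$ do not depend on $x_t$.
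Apply Lemma~\ref{le:transfer} to them. For almost every $\theta$ at which the first has rank $p$, all $\theta'$ with
\[
\Pi_t\Phi_{S'}(\theta')=\Pi_t\Phi_S(\theta)
\]
lie outside $\mathcal N$, and $\Pi_t\Phi_{S'}$ has rank $p$ at each of them. They are therefore isolated, and form a countable set that does not depend on $x_t$.

For each such $\theta'$, the difference $\Phi_S(\theta)-\Phi_{S'}(\theta')$ is affine in $x_t$, with linear part $\A_t(CD_tB^T-C'D'_tB'^T)$.
By (G), the difference is almost surely nonzero unless this linear part vanishes on $E$.
There are finitely many triples $(t,S,S')$, and the exceptional sets of $(X,\theta)$ are semialgebraic, so Fubini's theorem applies.
Thus, outside a null set, if all rows are redundant then every solution avoids $\mathcal N$ and satisfies
\begin{equation}\label{eq:identity}
\A_tCD_tB^Ta=\A_tC'D'_tB'^Ta\qquad\text{for all }t\text{ and all }a\in E .
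\end{equation}

\noindent\emph{Step 2: the patterns agree.}
We may assume that $\theta\notin\mathcal N$ and that $B^T$ maps $E$ onto $\R^k$.
Choose a linear map $L:\R^k\to E$ with $B^TL=I$, and put $M=B'^TL$. By \eqref{eq:identity},
\begin{equation}\label{eq:M}
\A_tCD_t=\A_tC'D'_tM .
\end{equation}
For measured $t$, both $\A_tC$ and $\A_tC'$ are injective, so $\ker D_t=\ker(D'_tM)$.
Redundancy implies regularity, and hence each $j$ is active in some measured row. It follows that $M$ is invertible, and that $\rank D'_t=\rank D_t$ for measured $t$.

Permute the columns of the solution so that $M_{jj}\ne0$ for all $j$.
If $t$ is measured and $S_{tj}=0$, then $D'_tMe_j=0$, which gives $S'_{tj}=0$.
Since the ranks agree, $D'_t=D_t$ for every measured $t$. In particular $\Phi_{S'}=\Phi_S$.

\medskip\noindent\emph{Step 3: the parameters agree.}
Equation \eqref{eq:M} now gives
\[
\Phi_S(H,C')=\Phi_S(HM^{-T},C)\qquad\text{for all }H\in\R^{d\times k}.
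\]
With $H=B$, this says that $(BM^{-T},-C')\in\ker d\Phi_S$.
By regularity, $M^{-T}$ is a diagonal matrix $\Lambda$, and $C'=C\Lambda$. The diagonal is positive, because $\Lambda$ is invertible, $C>0$ and $C'\ge0$.
With $H=B'$, we get $\Phi_S(B,C)=\Phi_S(B'\Lambda,C)$. So $(B'\Lambda-B,0)\in\ker d\Phi_S$, and regularity gives $B'\Lambda=B$.
\end{proof}

\subsubsection*{Example of a regular factorization that is not unique}

Redundancy cannot be replaced by regularity in part 2.
Take complete observations, $k=3<d$ and $n_1\ge d+2$, and let the only zeros of $F$ be $F_{11}$ and $F_{22}$.
Condition (P3) fails, so uniqueness fails on an open set.
Yet the factorization is generically regular.
A kernel vector satisfies $S\circ(X\dot B)=FQ$ for some $Q$, where $\circ$ is the entrywise product. The rows $t\ge3$ give $\dot B=BQ$, and the first two rows force $Q$ to be diagonal.

In the other direction, suppose that (P1)--(P3) survive the removal of any one row.
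Then, for complete observations, all rows are generically redundant, by the first parts of Theorems~\ref{th:pattern} and~\ref{th:masks}.

\section{Identifiability from temporal aggregates}\label{sec:agg}

For temporal aggregates, the rank test can be replaced by a count.
Divide the rows into consecutive \emph{blocks} $I_1,\dots,I_m$, for example weeks of half-hourly periods.
A \emph{reading} of individual $s$ is the sum of column $s$ of $V$ over a run of consecutive blocks.
The readings of one individual are disjoint. Otherwise the schedule is arbitrary.

The \emph{date} of a reading is the index of its last block.
A reading is \emph{late} if the same individual has at least $k$ earlier readings.
Let $\mu_\tau$ be the number of late readings with date $\tau$.

\begin{definition}[Richness]
The pattern $S$ is \emph{rich} if, on each block, its $k$ columns are linearly independent and are the only nonzero $0/1$ vectors in their span.
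\end{definition}

It is enough that the products $(Se_j)\circ(Se_l)$, $j\le l$, be independent on each block, as one sees by expanding $(S\alpha)\circ(S\alpha)=S\alpha$.
So if $\rank B=k$ and the $x_t$ are i.i.d.\ with a positive density, then for fixed $m$ the pattern is rich with probability tending to one as the blocks grow.

\begin{theo}\label{th:agg}
For almost every $(X,B,C)$ with $C>0$ and a rich pattern, the following hold.
\begin{enumerate}
\item If every individual has at least $k$ readings and $\sum_\tau\min(k,\mu_\tau)>k(d-1)$, then the factorization is unique.
\item If the factorization is unique, then every individual has at least $k$ readings and $\sum_\tau\mu_\tau\ge k(d-1)$.
\end{enumerate}
In particular, for schedules with at least $k$ readings per individual and at most $k$ late readings per date, $N\ge p+1$ is sufficient and $N\ge p$ is necessary.
\end{theo}

\begin{proof}
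An individual with fewer than $k$ readings has an undetermined row of $C$.
If there is no such individual, then $N=kn_2+\sum_\tau\mu_\tau$. So part 2 follows from the first part of Theorem~\ref{th:masks}.

For part 1, fix a rich pattern $S$, a matrix $B$ of rank $k$ with unit columns, and a matrix $C$ all of whose square submatrices are invertible. Write
\[
\sum_{t\in I_\tau}S_{tj}x_t=\bar F_{\tau j}\,b_j+a_{\tau j},\qquad a_{\tau j}\in b_j^\perp .
\]
As $S$ has rank $k$ on each block, the linear map $X\mapsto(\bar F,a)$ is onto. So we may treat $\bar F\in\R^{m\times k}$ and the $a_{\tau j}$ as free variables.

A reading of $s$ is given by a vector $w\in\{0,1\}^m$, and its value is $w^T\bar FC^Te_s$.
For almost every $\bar F$, the vectors $\bar F^Tw$ of the first $k$ readings of each individual form a basis of $\R^k$. Fix such an $\bar F$.
It is then enough to identify $B$, since these readings determine $C$ once $B$ is known.

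Discard late readings until $\mu_\tau\le k$ for all $\tau$ and $\sum_\tau\mu_\tau=k(d-1)+1$. Then discard the individuals with no late reading left.
From now on $C$, $\Theta$, $p$ and $\Phi_S$ refer to what remains. Let $\tau_*$ be the last remaining date.

\medskip\noindent\emph{Step 1: a relation among the linearized readings.}
From the late reading of $s$ with date $\tau$, subtract a combination of the first $k$ readings of $s$ to obtain $\omega_{s\tau}\in\R^m$ with $\omega_{s\tau}^T\bar F=0$.
This vector equals $1$ at $\tau$, vanishes after $\tau$, and does not depend on $a$.
Let $\Gamma$ be the matrix with one row for each late reading, namely
\[
\Gamma_{s\tau}=\Big(C_{sl}\sum_{\sigma\le\tau}\omega_{s\tau}(\sigma)\,a_{\sigma l}\Big)_{l=1}^k\in\bigoplus_{l=1}^k b_l^\perp .
\]
The tangent vectors of $\Theta$ have $\dot b_l\in b_l^\perp$. Along such a vector, the derivative of the combination $\omega_{s\tau}$ of readings is $\langle\Gamma_{s\tau},\dot B\rangle$, whatever $\dot C$ is.
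Hence $d\Phi_S$ has rank $p$ if $\Gamma$ has full column rank $k(d-1)$.

For $j\le k$, let $\Gamma^j$ be the square matrix obtained by appending to $\Gamma$ the column $(C_{sj}\mathbf 1_{\tau=\tau_*})_{s,\tau}$.
We claim that $\det\Gamma^j$ is a nonzero polynomial in $a$.
Replace $a_{\sigma l}$ by $\rho^\sigma a_{\sigma l}$, divide row $(s,\tau)$ by $\rho^\tau$, and multiply the appended column by $\rho^{\tau_*}$.
As $\rho\to\infty$, row $(s,\tau)$ tends to
\[
\big((C_{sl}a_{\tau l})_{l=1}^k,\ C_{sj}\mathbf 1_{\tau=\tau_*}\big).
\]
It suffices to make this limit matrix invertible.

Cut the sequence $j,j+1,j+2,\dots$ (modulo $k$), of length $k(d-1)+1$, into consecutive pieces $J_\tau$ of lengths $\mu_\tau$, beginning with $J_{\tau_*}$.
No piece repeats an index. The index $j$ occurs $d$ times, and every other index occurs $d-1$ times.
Put $a_{\tau l}=0$ for $l\notin J_\tau$, and put $a_{\tau_*j}=0$.
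For each $l$, let the remaining $d-1$ vectors $a_{\tau l}$ be a basis of $b_l^\perp$.
In these bases the limit matrix is block diagonal, up to the order of rows and columns.
The block of date $\tau$ is the square submatrix of $C$ formed by the individuals with a late reading at $\tau$ and the columns $J_\tau$. This proves the claim.

So for almost every $X$, all the $\Gamma^j$ are invertible, and $d\Phi_S$ has rank $p$.
Choose $\lambda\ne0$ with $\lambda^T\Gamma=0$. Combining the $\omega_{s\tau}$ with weights $\lambda_{s\tau}$ gives a linear form $\ell$ on the readings such that $\ell\circ d\Phi_S=0$.
For every $t\in I_{\tau_*}$ we have $\ell\circ\A_t=v^T$, where $v_s=\lambda_{s\tau_*}$ if $s$ has a reading with date $\tau_*$, and $v_s=0$ otherwise.
Put $\gamma=C^Tv$. Since $\lambda^T\Gamma^j=(0,\gamma_j)$ and $\Gamma^j$ is invertible, every $\gamma_j$ is nonzero.

\medskip\noindent\emph{Step 2: the relation identifies $B$.}
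Now let $X$ vary too. Apply Lemma~\ref{le:transfer} to
\[
(X,\theta)\mapsto(X,\Phi_S(\theta))\qquad\text{and}\qquad (X,\theta')\mapsto(X,\Phi_{S'}(\theta')),
\]
for each pattern $S'$. By Step 1, the first map has full rank almost everywhere.
So for almost every $(X,\theta)$, every solution $\theta'$ gives the same tangent space.
This implies that $(\partial_X\Phi_{S'}-\partial_X\Phi_S)\dot X$ lies in the range of $d\Phi_S$ for all $\dot X$.

Apply $\ell$, with $\dot X$ supported on one row $t\in I_{\tau_*}$. We get $v^TC'D'_tB'^T=v^TCD_tB^T$.
Let $S_*$ and $S'_*$ be the two patterns restricted to $I_{\tau_*}$, and put $\gamma'=C'^Tv$. Stacking the rows gives
\[
S'_*\diag(\gamma')B'^T=S_*\diag(\gamma)B^T .
\]
The right side has rank $k$. Hence no $\gamma'_j$ is zero, and the columns of $S'_*$ are $k$ independent $0/1$ vectors in $\spn S_*$.
By richness, $S'_*=S_*$ after a permutation. Then $\gamma'_jb'_j=\gamma_jb_j$, so $b'_j=\pm b_j$.
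The sign is $+$, because $x_t^Tb_j$ and $x_t^Tb'_j$ are both positive in any row of $I_{\tau_*}$ where $j$ is active.
\end{proof}

\subsubsection*{Synchronous and staggered readings}

Suppose that all $n_2\ge k$ individuals are read over the same $h\ge k$ intervals.
Without features, such data cannot distinguish the periods within an interval.
With features and a rich pattern, Theorem~\ref{th:agg} gives generic uniqueness as soon as $h\ge d+k$, however long the intervals are.
Conversely, $h\ge d+k-1$ is necessary. Indeed, the data form an $h\times n_2$ matrix of rank at most $k$, so $\rank d\Phi_S\le k(h+n_2-k)$.

With staggered dates, $k+1$ readings per individual suffice for any $d$, provided there are enough individuals.
For example, it is enough to have $d$ dates, each of which is the last reading date of $k$ individuals.

\section{Conclusion}

We strengthened the identifiability theorem of \cite{mei} for the linear link, and showed that the ramp link makes separability unnecessary.
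For complete observations and $d>k$, three counting conditions on the zero pattern characterize uniqueness for almost all features.
For arbitrary measurements, a rank condition is generically necessary. It becomes sufficient when it survives the deletion of any row and every measured row has measurement rank at least $k$.
For temporal aggregates with a rich pattern and at most $k$ late readings per date, the necessary and the sufficient counts differ by one.

The results for the ramp link concern generic instances and exact data. They do not address noise, algorithms, or a further reduction of the number of measurements through column features.

\end{document}
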